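\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}

\title{Polynomial-time likelihood evaluation for discretely observed stochastic compartmental models with arbitrarily many compartments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epidemic models stratified by place or age can have thousands of compartments.
Direct methods for their likelihood under discrete observation take time exponential in the number of compartments, and scalable approximations do not control its relative error.
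We give a randomized algorithm that estimates the exact likelihood of typical data to small relative error and samples the unobserved path.
Its cost is polynomial in the size of the epidemic, with a degree that does not depend on the model.
The rates may be nonlinear and time-dependent, the contact network may have any shape, and the coupling need not be weak.
The main requirement is that each transition is expected to occur at least a constant times $\log N$ times, where $N$ is the total number of events.
The number of compartments may therefore be exponentially large in their size, far beyond the range of Gaussian approximations.
The result covers the transition probabilities of coupled SIR, SEIR and SIRS models, as well as under-reported incidence data.
We also show that the problem is NP-hard for arbitrary data.
Under a standard cryptographic assumption, the constant must grow exponentially with the sensitivity of the rates, as it does in our bound.
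\end{abstract}

\section{Introduction}

Infectious diseases spread through populations that are divided by geography, age and behaviour.
Stochastic compartmental models describe this structure by giving each group its own susceptible, infectious and removed compartments and coupling the groups through a contact matrix.
Surveillance reports only some counts at some times.
The likelihood is thus an integral over the unobserved histories of all groups at once.

\citet{ho} made this integral computable for models with few compartments.
They rewrite a model with $d$ types of transition as a $d$-dimensional birth process and run a recursion over the lattice of event counts.
The cost is proportional to the size of that lattice, so it is polynomial in the population for fixed $d$ but exponential in $d$.
Their analysis of Ebola in Guinea treats 19 prefectures as closed populations.
Allowing transmission between prefectures would turn 19 two-dimensional lattices into one of dimension 38.
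Their method also needs rates that are constant between observations and a bound on the number of times an individual revisits a compartment.

In this paper, we remove $d$ from the exponent.
Let $N$ be the scale of the total number of events, $K$ the scale of the number of events of the rarest type, and $L$ a bound on the sensitivity of the rates over the observation window.
We prove that if
\[
K\ge e^{CL}\log(N/\eps),
\]
then the likelihood of typical data can be estimated within a factor $e^{\pm\eps}$ at a cost polynomial in $N$ and $1/\eps$.
Both $C$ and the polynomial are universal.
Time-dependent rates and loops are allowed.

Section~\ref{sec:models} defines the models and reviews earlier approaches.
Section~\ref{sec:main} states and proves the main theorem.
Section~\ref{sec:epi} checks its hypothesis for mass-action epidemics, where $L$ does not depend on the number of groups, and Section~\ref{sec:stat} draws consequences for parameter inference.
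Section~\ref{sec:hard} shows that the restriction to typical data and the exponential dependence on $L$ are both necessary under standard complexity assumptions.

\section{Compartmental models with many compartments}
\label{sec:models}

\subsection{Notation and definitions}

We scale the observation window to $[0,1]$ and divide it into $T$ reporting periods $[(j-1)/T,j/T)$.
Let $Y(t)$ be the vector of compartment sizes, with $Y(0)$ known.
Following \citet{ho}, let $X_k(t)$ count the transitions of type $k\in\{1,\dots,d\}$ up to time $t$.
Then $Y(t)$ is an affine function of $X(t)$, and $X$ is a multivariate birth process with $X(0)=0$.
We denote its rates by $\lambda_k(t,x)$ and assume that it does not explode.
A type may be switched off ($\lambda_k\equiv0$) during some periods.
The remaining pairs (type, period) are called \emph{channels}.

\begin{mydef}
An observation scheme is a partition of the channels into \emph{total blocks} and \emph{loop blocks}.
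The data $O$ consist of the total number of events in each total block, and the differences between the channel counts within each loop block.
The likelihood is $\ell(o)=\Pr\{O=o\}$.
\end{mydef}

A loop block with a single channel is unobserved.
Total blocks describe incidence reports, which may be aggregated over groups or periods.
Under-reporting is described by splitting a transition into a reported and an unreported type.
Larger loop blocks arise when compartment sizes are observed in a model such as SIRS, because a full turn around the loop leaves the sizes unchanged.

\subsection{Limitations of earlier approaches}

Continued fractions \citep{hoxu}, the birth process recursion \citep{ho} and matrix exponentiation \citep{sherlock} evaluate $\ell(o)$ directly.
They enumerate states and are therefore confined to small $d$.

Gaussian approximations \citep{kurtz} and Poisson approximate likelihoods \citep{pal} are cheap.
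They are justified by letting the population grow with the number of compartments fixed, and their errors can accumulate across compartments.
For example, $d$ independent Poisson counts of mean $K$ have skewness $K^{-1/2}$.
When $d\gg K$ the sample skewness detects this, so their joint law is nearly singular to its rounded Gaussian approximation.

Particle filters estimate $\ell(o)$ without bias but collapse in high dimension \citep{bengtsson}.
Block particle filters have dimension-free error bounds \citep{rvh,ning}.
These bounds assume weak interaction, concern local marginals, and include a bias that more particles do not remove.

Data augmentation \citep{gibson,oneill} and particle Gibbs methods designed for high dimension \citep{finke,yang} sample the unobserved path.
We know of no polynomial mixing bound for them, and no polynomial-time guarantee of small relative error for any likelihood method, when the number of strongly coupled compartments grows.

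Our proof borrows three ideas.
The first is the Bochner method for spectral gaps of jump processes \citep{bcdp}, recently applied to spin systems by \citet{goebel} and \citet{wang}.
The second is to replace a posterior by a well-behaved surrogate that agrees with it where its mass lies, as \citet{nickl} do for inverse problems.
The third is annealed importance sampling \citep{neal}.
The main new step is the construction of a surrogate on the space of event times whose curvature is controlled uniformly in $d$.

\section{Evaluating the likelihood}
\label{sec:main}

We compare $X$ with the Poisson process that follows the deterministic epidemic.
To second order, the log density of a fluctuation $v$ relative to that process is $\frac12\|v\|^2-\frac12\|(I-a)v\|^2$, where $a$ describes the effect of earlier events on later rates.
The operator $a$ may be large.
However, it is triangular in time, so $I-a$ has an inverse bounded independently of $d$.
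We turn this into a spectral gap for a sampler of the exact event times.

\subsection{Main result}

\begin{assumption}[Bounded sensitivity]\label{as}
There are $L\ge1$, scales $N_k\ge1$ and weights $\omega_{kl}\ge0$ such that:
\begin{enumerate}
\item $T\le L$, and each loop block has at most $L$ channels.
\item $\sum_l\omega_{kl}N_l\le1$ for every $k$, and $\sum_kN_k\omega_{kl}\le1$ for every $l$.
\item The rates are defined for real $x$, and $\bar x'=\lambda(t,\bar x)$, $\bar x(0)=0$, has a solution on $[0,1]$.
\item During each channel of type $k$, on the tube $\{|x_l-\bar x_l(t)|\le N_l/L\text{ for all }l\}$, we have $e^{-L}N_k\le\lambda_k\le N_k$, and $g_k=\log\lambda_k$ is $C^3$ with
\[
|\partial_t^j\partial_{l_1}\cdots\partial_{l_r}g_k|\le L^{j+r}\omega_{kl_1}\cdots\omega_{kl_r},\qquad1\le j+r\le3.
\]
\end{enumerate}
We write $N=\sum_kN_k$ and $K=\min_kN_k$.
\end{assumption}

The first sum in (ii) bounds the response of one rate to relative changes in all the counts.
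The second bounds the effect of one event on all the rates together.
Neither restricts the shape of the interaction graph.

The algorithm is given the model, $L$, the scales and $\eps$.
We work in real arithmetic.
We count as one operation the evaluation of an elementary function, a rate, a first derivative of a rate or a coordinate of $\bar x$, as well as a one-dimensional quadrature or a draw from a one-dimensional density.

\begin{thm}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following properties.
Suppose that Assumption~\ref{as} holds, $0<\eps\le1/2$, and
\begin{equation}\label{eq:K}
K\ge e^{CL}\log(N/\eps).
\end{equation}
Given data $o$, the algorithm uses at most $(N/\eps)^C$ operations and returns $\hat\ell\ge0$.
\begin{enumerate}
\item There is a set of paths $\G$ with $\Pr\{X\notin\G\}\le\eps^2$ such that $\E\hat\ell=\Pr\{O=o,X\in\G\}$ for every $o$.
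\item There is a set of data $\mc A$ with $\Pr\{O\in\mc A\}\le\eps^2$ such that, for every $o\notin\mc A$,
\[
e^{-\eps}\ell(o)\le\hat\ell\le e^{\eps}\ell(o)\quad\text{with probability at least }1-\eps.
\]
For these data the algorithm also returns a path whose law is within $\eps$, in total variation, of the law of $X$ given $O=o$.
\end{enumerate}
\end{thm}

The rest of this section proves the theorem.
Set
\[
\gamma=e^{-2L},\qquad\delta=1/\lceil e^{C_0L}\rceil,\qquad\eta=\delta^3/T.
\]
In this section and the Appendix, $O(\cdot)$ hides a factor $e^{C'L}$, where $C'$ is absolute and does not depend on $C_0$.
We take the absolute constant $C_0$ so large that every $O(\delta)$ term below is smaller than $\gamma/100$.
We choose $C$ afterwards.

\subsection{Re-parameterization by independent packets}

We identify a path $X$ with the counting measure of its events $(k,t)$.
Let $\Lambda$ be the measure with density $\lambda_k(t,\bar x(t))$, and put $\xi=X-\Lambda$.
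For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Lambda)$.
For measures, $\|\cdot\|$ is the total variation norm.

Cut time into bins of length $\eta$.
A \emph{cell} $q=\{k\}\times[t_q,t_q+\eta)$ is the part of a channel lying in one bin.
Its mass $\Lambda_q$ lies between $e^{-L}\eta N_k$ and $\eta N_k$.
For $C$ large, \eqref{eq:K} gives
\begin{equation}\label{eq:mass}
\Lambda_q\ge\delta^{-2},\qquad K\ge\delta^{-5}.
\end{equation}
Let $v_q=\xi(q)/\Lambda_q$, viewed as a function constant on cells, and define
\[
\G=\{X:\max_q|v_q|\le\delta\},\qquad\G'=\{X:\max_q|v_q|\le\delta/2\}.
\]

\begin{lemma}\label{lem:conc}
With $\zeta=\delta\eta e^{-2L}/4$, we have $\Pr\{X\notin\G'\}\le2d\,e^{-\zeta^2K/3}$.
\end{lemma}

\begin{proof}
Stop $X$ when it leaves the tube.
The martingale $X_k-\int\lambda_k\,dt$ then has unit jumps and predictable variation at most $N_k$.
By the martingale Bernstein inequality \citep{vdg}, its absolute value ever exceeds $u$ with probability at most $2\exp\{-u^2/(2N_k+2u)\}$.
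Take $u=\zeta N_k$ and suppose that this happens for no $k$.
In the tube,
\[
|\lambda_k(t,x)-\lambda_k(t,\bar x)|/N_k\le L\max_l|x_l-\bar x_l|/N_l.
\]
Gronwall's inequality gives $|X_k-\bar x_k|\le\zeta e^LN_k<N_k/L$ up to the stopping time.
Hence $X$ stays in the tube, and $|\xi(q)|\le2\zeta e^LN_k\le\delta\Lambda_q/2$.
\end{proof}

Let $\mc D$ be the set of signed measures $\xi$ with $|\xi(q)|\le2\delta\Lambda_q$ and $\|\xi|_q\|\le3\Lambda_q$ for all $q$.
It contains $X-\Lambda$ for every $X\in\G$.
For $\xi\in\mc D$ we have $|\xi_l[0,t)|\le5\delta N_l$, so $\bar x(t)+\xi[0,t)$ lies in the tube.
Define
\begin{equation}\label{eq:H}
\begin{aligned}
\phi_k(t)&=g_k\big(t,\bar x(t)+\xi[0,t)\big)-g_k(t,\bar x(t)),\\
H(\xi)&=\int\phi\,d\xi-\int(e^\phi-1-\phi)\,d\Lambda.
\end{aligned}
\end{equation}
By the complete-data likelihood formula, the law of $X$ has density $e^{H(X-\Lambda)}$ on $\G$ with respect to the Poisson process of intensity $\Lambda$.

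Call $o$ \emph{admissible} if it is produced by some integer channel counts $z_c$ with $|z_c-\Lambda(c)|\le\delta\Lambda(c)$.
We can test this and find such counts block by block, by adding or intersecting intervals of integers.
If $o$ is not admissible, then $\Pr\{O=o,X\in\G\}=0$.

Let $\mathbf e_y$ be the unit mass at the event $y$.
For a function $f$ of counting measures, write $D_yf(X)=f(X+\mathbf e_y)-f(X)$ and $D_{yz}=D_yD_z$.

\begin{lemma}\label{lem:prod}
Let $o$ be admissible.
There are independent random counting measures $s_1,\dots,s_n$, called packets, with joint law $\nu=\bigotimes_i\nu_i$, and an explicit function $f$, such that:
\begin{enumerate}
\item $n\le3N/\delta$, and each packet has at most $L$ points and at most one point in any cell.
\item $\sum_i\E s_i\le(1+\delta)\Lambda$, and $\sum_i\Var\int\psi\,ds_i\le(1+\delta)\|\psi\|^2$ for all $\psi\in L^2(\Lambda)$.
\item $\Pr\{O=o,X\in\mc B\}=\E_\nu[e^{H+f};\,\sum_is_i\in\mc B]$ for every measurable $\mc B\subset\G$, where $H$ and $f$ are evaluated at the path $\sum_is_i$.
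\item $D_yf=O(\delta)$. Also $D_{yz}f=O(\delta/\Lambda(c))$ if $y$ and $z$ lie in the same channel $c$, and $D_{yz}f=0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
By a random point of a set we mean a point drawn from the normalized restriction of $\Lambda$.
For a total block $A$ with observed count $o_A$, take $o_A$ packets, each a random point of $A$.
Let $f_A$ be the constant $\log\mathrm{Poi}(o_A;\Lambda(A))$.

For a loop block $A$, put $w=\sum_{c\in A}1/\Lambda(c)$ and $r=\lfloor(1-\delta)/w\rfloor$, so that $r\le z_c$ for all $c\in A$.
For each $c\in A$, take $z_c-r$ packets, each a random point of $c$.
Take $r/\delta$ further packets.
Each of these is empty with probability $1-\delta$, and otherwise holds one independent random point of every channel of $A$.
The channel counts are then $z_c+u$, where $r+u$ is binomial.

Let $c_*$ be a channel of least mass in $A$, so that $1/\Lambda(c_*)\le w\le L/\Lambda(c_*)$.
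For integers $|u|\le\lceil2\delta\Lambda(c_*)\rceil=O(\delta r)$, put
\[
f_A(u)=\sum_{c\in A}\log\mathrm{Poi}(z_c+u;\Lambda(c))-\log\mathrm{Bin}(r+u;r/\delta,\delta).
\]
On this range,
\[
f_A(u+1)-f_A(u)=\sum_{c\in A}\log\frac{\Lambda(c)}{z_c+u+1}+\log\frac{r+u+1}{r}-\log\Big(1-\frac{\delta u}{(1-\delta)r}\Big).
\]
This is $O(\delta)$, and its derivative in $u$ is $-w+w+O(\delta w)=O(\delta/\Lambda(c_*))$.
Extend $f_A$ to all integers by keeping its first and last increments, and evaluate it at $u=X(c_*)-z_{c_*}$.
Then $f=\sum_Af_A$ satisfies (iv), and (i) is clear.

Given the counts in total blocks and in the channels of loop blocks, both $\sum_is_i$ and the Poisson process consist of independent random points.
On $\G\cap\{O=o\}$ every $u$ lies in the range above, and $e^f$ is the ratio of the probabilities of these counts.
This proves (iii).

The first bound in (ii) follows from admissibility, as does the second on total blocks.
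On a loop block, let $\psi_c$ and $V_c$ be the mean and variance of $\psi$ at a random point of $c$.
By Cauchy--Schwarz, the sum of the variances is at most
\[
\sum_cz_cV_c+r\Big(\sum_c\psi_c\Big)^2\le\sum_cz_cV_c+rw\sum_c\Lambda(c)\psi_c^2\le(1+\delta)\int_A\psi^2d\Lambda.\qedhere
\]
\end{proof}

\subsection{A surrogate log density}

Assumption~\ref{as} says nothing about paths far from $\bar x$, where the true density may have many modes.
We therefore extend $H+f$ from $\G$ to all counting measures.
The extension must keep the effect of every single event small, and must also keep the top eigenvalue of the pair interaction below one.

\begin{lemma}\label{lem:ext}
There is an explicit function $F$ on finite counting measures that equals $H+f$ on $\G$, and there are symmetric kernels $b\ge0$, $b_0\ge0$ and $J_X$, such that for every $X$:
\begin{enumerate}
\item $D_yF(X)=O(\delta)$.
\item $|D_{yz}F(X)|$ and $|J_X(y,z)|$ are at most $b(y,z)$, where $b=O(\delta)$ and $\int b(y,z)\Lambda(dz)=O(1)$.
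\item $|D_{yz}F(X')-J_X(y,z)|\le b_0(y,z)$ whenever $\|X'-X\|\le4L$, where $\int b_0(y,z)\Lambda(dz)=O(\delta)$.
\item $J_X$ is constant on pairs of cells, and for all $u\in L^2(\Lambda)$,
\[
\iint J_X(y,z)u(y)u(z)\,\Lambda(dy)\Lambda(dz)\le(1-3\gamma/4)\|u\|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an even, piecewise polynomial $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

\emph{Step 1: the quadratic part.}
For cells $q,q'$ of types $k,l$, let
\[
a(q,q')=\partial_lg_k(t_q,\bar x(t_q))\,1\{t_{q'}<t_q\},\qquad(av)_q=\sum_{q'}a(q,q')v_{q'}\Lambda_{q'},
\]
and put $Q(v)=\langle v,av\rangle-\frac12\|av\|^2=\frac12\|v\|^2-\frac12\|(I-a)v\|^2$.
By Assumption~\ref{as}(ii) and the ordering in time, $a^j$ and its adjoint have norm at most $L^j/j!$ as operators on $L^\infty$.
Hence $B=(I-a)^{-1}$ and $B^*$ have norm at most $e^L$ on $L^\infty$, and by the Schur test also on $L^2$.
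Put $W=I-a-\frac\gamma2B^*$.
Since $\langle(I-a)v,B^*v\rangle=\|v\|^2$, we have
\begin{equation}\label{eq:squares}
2Q(v)=(1-\gamma)\|v\|^2+\frac{\gamma^2}4\|B^*v\|^2-\|Wv\|^2.
\end{equation}
Define the convex function $h$ by $h(0)=h'(0)=0$ and $h''(u)=\chi(u/(2e^L\delta))$.
Then $h'=O(\delta)$, $0\le h''\le1$, and $h''$ has Lipschitz constant $O(1/\delta)$.
Let
\[
\tilde Q(v)=\sum_q\Lambda_q\Big[(1-\gamma)h(v_q)+\frac{\gamma^2}4h\big((B^*v)_q\big)-h\big((Wv)_q\big)\Big].
\]
Each $P\in\{I,B^*,W\}$ and its adjoint have norm at most $2e^L$ on $L^\infty$.
Thus $\tilde Q=Q$ on $\G$, by \eqref{eq:squares}.

Adding $\mathbf e_y$ to $X$ changes $(Pv)_q$ by a number $P(q,y)$ that does not depend on $X$.
The norm bounds and \eqref{eq:mass} give
\[
\int|P(q,y)|\,\Lambda(dy)=O(1),\qquad\sum_q\Lambda_q|P(q,y)|=O(1),\qquad P(q,y)=O(\delta^2).
\]
In particular $D_y\tilde Q=O(\delta)$.
Let $J_X(y,z)$ be the second derivative of $\tilde Q$ at $X$ in the directions $\mathbf e_y,\mathbf e_z$.
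It is the combination, with the coefficients in \eqref{eq:squares}, of the three kernels $\sum_q\Lambda_qh''((Pv)_q)P(q,y)P(q,z)$.
The $W$ term contributes a nonpositive quadratic form.
The other two contribute at most $(1-\gamma+\gamma^2e^{2L}/4)\|u\|^2$, which proves (iv).

We also have $|J_X|\le b_1$, where
\[
b_1(y,z)=\sum_P\sum_q\Lambda_q|P(q,y)P(q,z)|=O(\delta^2),\qquad\int b_1(y,z)\Lambda(dz)=O(1).
\]
Changing $X$ by a measure of norm at most $4L+2$ changes each $(Pv)_q$ by $O(\delta^2)$, and so changes $h''((Pv)_q)$ by $O(\delta)$.
A second difference is an average of second derivatives.
Therefore
\begin{equation}\label{eq:Qdiff}
D_{yz}\tilde Q(X')=J_X(y,z)+O(\delta\,b_1(y,z))\quad\text{if }\|X'-X\|\le4L.
\end{equation}

\emph{Step 2: the remainder.}
Put $R(\xi)=H(\xi)-Q(v)$ for $\xi\in\mc D$, and
\[
\Gamma_{kl}=\omega_{kl}+\omega_{lk}+\sum_pN_p\omega_{pk}\omega_{pl}.
\]
Then $\sum_l\Gamma_{kl}N_l\le3$, so $\Gamma_{kl}\le3/K$.
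For a signed measure $\alpha$ on a cell $q$, write $|\alpha|_*=|\alpha(q)|+\delta\|\alpha\|$.
Lemma~\ref{lem:deriv} in the Appendix shows that, for $\alpha,\alpha'$ on cells $q,q'$ of types $k,l$,
\begin{equation}\label{eq:R}
\begin{aligned}
R'[\alpha]&=O(\delta^2|\alpha|_*),\\
R''[\alpha,\alpha']&=O\big(\Gamma_{kl}(\delta+\delta^{-2}1\{t_q=t_{q'}\})\,|\alpha|_*|\alpha'|_*\big).
\end{aligned}
\end{equation}

For any finite nonnegative measure $X$, define $\mc C(X)$ by $\mc C(X)|_q=\chi(v_q/\delta)\,\xi|_q$.
If $|v_q|\le2\delta$, then $\|\xi|_q\|\le X(q)+\Lambda_q\le3\Lambda_q$, and $\xi|_q$ has $|\cdot|_*$-norm at most $5\delta\Lambda_q$.
In particular $\mc C(X)\in\mc D$.
For $y,z\in q$,
\[
\mc C'[\mathbf e_y]=\chi\,\mathbf e_y+\frac{\chi'\,\xi|_q}{\delta\Lambda_q},\qquad
\mc C''[\mathbf e_y,\mathbf e_z]=\frac{\chi'\,(\mathbf e_y+\mathbf e_z)}{\delta\Lambda_q}+\frac{\chi''\,\xi|_q}{(\delta\Lambda_q)^2},
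\]
with $\chi$ and its derivatives evaluated at $v_q/\delta$.
These measures have $|\cdot|_*$-norms $O(1)$ and $O(1/(\delta\Lambda_q))$.
The second derivative vanishes when $y$ and $z$ lie in different cells.
By \eqref{eq:R} and the chain rule, $D_y(R\circ\mc C)=O(\delta^2)$ and $D_{yz}(R\circ\mc C)=O(b_2(y,z))$, where
\[
b_2(y,z)=\Gamma_{kl}\big(\delta+\delta^{-2}1\{t_q=t_{q'}\}\big)+\frac{\delta}{\Lambda_q}1\{q=q'\},\qquad y\in q,\ z\in q'.
\]
We have $b_2=O(\delta)$ by \eqref{eq:mass}, and $\int b_2(y,z)\Lambda(dz)=O(\delta+\delta^{-2}\eta)=O(\delta)$.

\emph{Step 3.}
Set
\begin{equation}\label{eq:F}
F(X)=\tilde Q(v)+R(\mc C(X))+f(X).
\end{equation}
On $\G$ we have $\mc C(X)=\xi$, so $F=H+f$.
Let $b_0$ be a sufficiently large $O(1)$ multiple of the sum of $\delta b_1$, $b_2$ and the bound on $D_{yz}f$ in Lemma~\ref{lem:prod}(iv).
Let $b=b_0+b_1$.
Then (i)--(iii) follow from \eqref{eq:Qdiff} and the bounds above.
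\end{proof}

\subsection{Spectral gap}

For $\tau\in[0,1]$, let $\mu_\tau$ be the probability law on packets proportional to $e^{\tau F(X)}\nu$, where $X=\sum_is_i$.
Let $p_i$ be the conditional law of $s_i$ given the other packets.
For a function $\Phi$ of the packets, let $\nabla_i\Phi(\sigma)$ be the change in $\Phi$ when $s_i$ is replaced by $\sigma$.
Define
\[
\mc E(\Phi)=\sum_i\E_{\mu_\tau}\Var_{p_i}\Phi=\frac12\sum_i\E_{\mu_\tau}\int(\nabla_i\Phi)^2\,dp_i.
\]

\begin{lemma}\label{lem:gap}
For all admissible data, all $\tau\in[0,1]$ and all $\Phi\in L^2(\mu_\tau)$, we have $\mc E(\Phi)\ge\frac\gamma2\Var_{\mu_\tau}\Phi$.
\end{lemma}

\begin{proof}
Properties (i)--(iv) of Lemma~\ref{lem:ext} also hold for $\tau F$ and $\tau J_X$, so we write the proof for $\tau=1$.
By (i), $dp_i/d\nu_i=1+O(\delta)$.
The operator $\Pi_i\Phi=-\int\nabla_i\Phi\,dp_i$ is an orthogonal projection.
With $\mc L=\sum_i\Pi_i$, we have $\mc E(\Phi)=\E[\Phi\,\mc L\Phi]$ and
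\begin{equation}\label{eq:L2}
\E(\mc L\Phi)^2=\mc E(\Phi)+\sum_{i\ne j}\E\iint\nabla_i\Phi(\sigma)\nabla_j\Phi(\sigma')\,p_i(d\sigma)p_j(d\sigma').
\end{equation}

\emph{Step 1: symmetrization.}
Fix $i\ne j$ and condition on the other packets, whose sum is $X^-$.
Write the law of $(s_i,s_j)$ as $(1+\kappa)\,\bar p_i\otimes\bar p_j$, where $\bar p_i$ and $\bar p_j$ are its marginals.
Then $p_i=(1+\kappa(\cdot,s_j))\bar p_i$ and $p_j=(1+\kappa(s_i,\cdot))\bar p_j$.
Thus the law of $(s_i,s_j,\sigma,\sigma')$ in \eqref{eq:L2}, multiplied by $1+\kappa(\sigma,\sigma')$, is invariant under each of the swaps $s_i\leftrightarrow\sigma$ and $s_j\leftrightarrow\sigma'$.
The average of $\nabla_i\Phi\,\nabla_j\Phi$ over the four resulting arrangements is
\[
\tfrac14\big[\Phi(\sigma,\sigma')-\Phi(\sigma,s_j)-\Phi(s_i,\sigma')+\Phi(s_i,s_j)\big]^2\ge0.
\]
Hence the $(i,j)$ term of \eqref{eq:L2} is at least $-\E I_{ij}$, where
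\[
I_{ij}=\iint\kappa\,\nabla_i\Phi\,\nabla_j\Phi\,dp_i\,dp_j.
\]

\emph{Step 2: identifying $\kappa$.}
Extend each kernel from events to packets by summing over pairs of points, so that $b(\sigma,\sigma')=\sum_{y\in\sigma,z\in\sigma'}b(y,z)$.
Let
\[
U(\sigma,\sigma')=F(X^-+\sigma+\sigma')-F(X^-+\sigma)-F(X^-+\sigma')+F(X^-).
\]
This telescopes into a sum, over $y\in\sigma$ and $z\in\sigma'$, of terms $D_{yz}F(X')$ with $\|X'-X\|\le4L$.
So $|U|\le b$ and $|U-J_X|\le b_0$.

Let $b_{ij}(\sigma,\sigma')$ be the sum of $b(\sigma,\sigma')$ and its averages over $\sigma\sim\nu_i$, over $\sigma'\sim\nu_j$, and over both.
Each such average of $b_{ij}$ is pointwise at most $4b_{ij}$.
By Lemmas~\ref{lem:prod}(ii) and~\ref{lem:ext}, uniformly in $i$ and $\sigma$,
\begin{equation}\label{eq:rows}
b_{ij}=O(\delta),\qquad\sum_j\int b_{ij}(\sigma,\cdot)\,dp_j=O(1),\qquad\sum_j\int b_0(\sigma,\cdot)\,dp_j=O(\delta).
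\end{equation}

The law of $(s_i,s_j)$ is proportional to $e^U\tilde\nu_i\otimes\tilde\nu_j$, where $\tilde\nu_i\le2\nu_i$ is the probability law proportional to $e^{F(X^-+\sigma)}\nu_i(d\sigma)$, and similarly for $j$.
Therefore
\[
\log(1+\kappa)=U-\log\int e^Ud\tilde\nu_i-\log\int e^Ud\tilde\nu_j+\log\iint e^Ud\tilde\nu_i\,d\tilde\nu_j=O(b_{ij}).
\]
It follows that $\kappa=O(b_{ij})$, and that $\kappa$ equals $U+O(\delta b_{ij})$ plus functions of one argument.
Since $\int\kappa\,d\bar p_i=0$, we also have
\[
\int\kappa(\sigma,\sigma')\,p_i(d\sigma)=\int\kappa(\sigma,\sigma')\kappa(\sigma,s_j)\,\bar p_i(d\sigma)=O(\delta b_{ij}),
\]
and likewise in the other argument.
Let a superscript $\circ$ denote centring in both arguments under $p_i\otimes p_j$, which removes functions of one argument.
We have shown that $\kappa=\kappa^\circ+O(\delta b_{ij})=U^\circ+O(\delta b_{ij})$.
With $\Phi_i=\nabla_i\Phi-\int\nabla_i\Phi\,dp_i$, this gives
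\[
I_{ij}=\iint U\,\Phi_i\Phi_j\,dp_i\,dp_j+O\Big(\delta\iint b_{ij}|\nabla_i\Phi|\,|\nabla_j\Phi|\,dp_i\,dp_j\Big).
\]

\emph{Step 3: summation.}
Note that $\E\sum_i\int\Phi_i^2dp_i=\mc E(\Phi)$.
By \eqref{eq:rows}, symmetry and the inequality $2|xy|\le x^2+y^2$, the error terms above have total expectation $O(\delta)\mc E(\Phi)$.
Replacing $U$ by $J_X$ costs the same amount.
So does adding the terms with $i=j$, because $J_X=O(\delta)$.
Hence
\[
\sum_{i\ne j}\E I_{ij}=\E\iint J_X(y,z)u(y)u(z)\,\Lambda(dy)\Lambda(dz)+O(\delta)\mc E(\Phi),
\]
where $u$ is defined by $\langle u,\psi\rangle=\sum_i\int\Phi_i(\sigma)\big(\int\psi\,d\sigma\big)p_i(d\sigma)$.
Each summand here is a covariance under $p_i$, and $\Var_{p_i}\le(1+O(\delta))\Var_{\nu_i}$.
Cauchy--Schwarz and Lemma~\ref{lem:prod}(ii) thus give $\|u\|^2\le(1+O(\delta))\sum_i\int\Phi_i^2dp_i$.
By Lemma~\ref{lem:ext}(iv) and \eqref{eq:L2},
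\[
\E(\mc L\Phi)^2\ge\big(3\gamma/4-O(\delta)\big)\mc E(\Phi)\ge\tfrac\gamma2\,\E[\Phi\,\mc L\Phi].
\]
So the bounded nonnegative operator $\mc L$ has no spectrum in $(0,\gamma/2)$.
Its kernel consists of the constants, because $\mu_\tau$ is equivalent to a product measure.
\end{proof}

The surrogate could conceivably put most of its mass outside $\G$, where it is unrelated to the model.
The spectral gap itself rules this out for typical data.
For $\ell(o)>0$, let $\varrho(o)=\Pr\{X\notin\G'\mid O=o\}$.

\begin{lemma}\label{lem:mode}
If $\varrho(o)\le1/2$, then $o$ is admissible and $\mu_1\{X\notin\G'\}\le4n\varrho(o)/\gamma$.
\end{lemma}

\begin{proof}
Some path in $\G'$ produces $o$, so $o$ is admissible.
On $\G$, the law of $X$ under $\mu_1$ is proportional to its true conditional law, by Lemmas~\ref{lem:prod}(iii) and~\ref{lem:ext}.
Thus $\mu_1(\G')>0$ and $\mu_1(\G\setminus\G')\le2\varrho(o)\mu_1(\G')$.
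Replacing one packet changes each $v_q$ by at most $1/\Lambda_q\le\delta/2$, so $\G'$ can be entered only from $\G\setminus\G'$.
Lemma~\ref{lem:gap} applied to the indicator of $\G'$ now gives
\[
\tfrac\gamma2\,\mu_1(\G')\big(1-\mu_1(\G')\big)\le\mc E(1_{\G'})\le n\,\mu_1(\G\setminus\G')\le2n\varrho(o)\,\mu_1(\G').\qedhere
\]
\end{proof}

\subsection{The algorithm}

Algorithm~\ref{alg} is a data augmentation sampler in which the surrogate density is switched on gradually.

\begin{algorithm}[h]
\caption{Estimating the likelihood of $o$ and sampling the unobserved path.}\label{alg}
\begin{algorithmic}[1]
\STATE If $o$ is not admissible, return $\hat\ell=0$.
\STATE Draw packets from $\nu$ and let $X^{(0)}$ be their sum. Set $S=\lceil16n^2/\eps^3\rceil$.
\FOR{$j=1$ to $S$}
\STATE Repeat $S'$ times: choose $i$ uniformly, draw $\sigma\sim\nu_i$, and replace $s_i$ by $\sigma$ with probability $\frac12\min\{1,\exp(\frac jS\nabla_iF(\sigma))\}$.
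\STATE Let $X^{(j)}$ be the sum of the packets.
\ENDFOR
\STATE Return $X^{(S)}$ and $\hat\ell=1\{X^{(S)}\in\G\}\exp\big(\frac1S\sum_{j=0}^{S-1}F(X^{(j)})\big)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing a packet changes $F$ by at most $1/2$.
So $F$ varies by at most $n$ over all packet configurations.
The update in line 4 is lazy and reversible for $\mu_{j/S}$.
Its Dirichlet form is at least $\mc E/(8n)$, so by Lemma~\ref{lem:gap} its spectral gap is at least $\gamma/(16n)$.

Start this chain anywhere.
After $m$ updates every packet has been replaced, except with probability at most $ne^{-m/(4n)}$.
On that event the state consists of proposals made at $n$ distinct steps.
A union bound over these steps shows that its law is at most $m^n\nu\le(em)^n\mu_{j/S}$.
Take $m=\lceil4n\log(16nS/\eps)\rceil$ and then apply the spectral gap.
We find that some $S'$ polynomial in $n$, $1/\gamma$ and $1/\eps$ brings the chain within $\eps/(4S)$ of $\mu_{j/S}$ in total variation, from any start.

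There are at most $N$ cells, so \eqref{eq:F} can be evaluated in polynomially many operations.
Since $L$, $1/\gamma$ and $1/\delta$ are at most $K\le N$, the total cost is at most $(N/\eps)^C$.

By induction on $j$ and invariance of $\mu_{j/S}$, for every bounded $\Phi$,
\[
\E\Big[\exp\Big(\frac1S\sum_{i<j}F(X^{(i)})\Big)\,\Phi(\text{packets after stage }j)\Big]=\E_\nu\big[e^{jF/S}\Phi\big].
\]
Taking $j=S$ and $\Phi=1_\G$ gives the identity in (i), by Lemma~\ref{lem:prod}(iii).

Let $\mc A$ consist of the data with $\ell(o)=0$ or $\varrho(o)>\gamma\delta\eps/(96N)$.
By Markov's inequality and Lemma~\ref{lem:conc}, both $\Pr\{O\in\mc A\}$ and $\Pr\{X\notin\G\}$ are at most
\[
\frac{192N^2}{\gamma\delta\eps}\,e^{-\zeta^2K/3}.
\]
For $C$ large this is at most $\eps^2$, by \eqref{eq:K}.

Fix $o\notin\mc A$.
By Lemma~\ref{lem:mode}, both $\mu_1(\G)$ and $\Pr\{X\in\G\mid O=o\}$ are at least $1-\eps/8$.
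The two laws agree after conditioning on $\G$, which proves the claim about the sampled path.
With $Z=\E_\nu e^F$ we have $Z\mu_1(\G)=\ell(o)\Pr\{X\in\G\mid O=o\}$, and so $|\log Z-\log\ell(o)|\le\eps/4$.

Finally, $\log Z=\int_0^1\E_{\mu_\tau}F\,d\tau$, and the integrand is nondecreasing with total increase at most $n$.
Outside an event of probability $\eps/4$, the $X^{(j)}$ can be coupled to independent draws from the $\mu_{j/S}$.
For such draws, the average in line 7 has mean within $n/S\le\eps/16$ of $\log Z$ and variance at most $n^2/(4S)$.
By Chebyshev's inequality it is within $\eps/4$ of its mean, except with probability $\eps/4$.
The last draw misses $\G$ with probability at most $\eps/8$.
Adding the errors proves (ii).
\end{proof}

\section{Coupled models of infectious diseases}
\label{sec:epi}

Consider a model with any number of compartments, in which transition $k$ leaves compartment $i_k$ at rate
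\[
\lambda_k=e^{u_k(t)}\,Y_{i_k}\,h_k(Y),\qquad h_k(Y)=\alpha_k+\sum_i\beta_{ki}Y_i,\qquad\alpha_k,\beta_{ki}\ge0.
\]
This form includes progression, removal, loss of immunity, migration, and infection through an arbitrary contact matrix.
The factor $e^{u_k}$ allows seasonality and interventions, and may jump between periods.
Let $\bar Y$ be the deterministic solution.

\begin{lemma}\label{lem:epi}
Suppose there are $\rho\in(0,1)$ and scales $M_i>0$, $N_k\ge1$ such that, along $\bar Y$, the following hold for every transition $k$ and every compartment $i$ that appears in a rate:
\begin{enumerate}
\item $\rho M_i\le\bar Y_i\le M_i$ and $\rho N_k\le\lambda_k\le N_k/2$.
\item The $N_k$ of the transitions into or out of $i$ sum to at most $M_i/\rho$.
\item $\sum_k\partial\lambda_k/\partial Y_i\le1/\rho$.
\item Within each period, $u_k$ is $C^3$ and its first three derivatives are bounded by $1/\rho$.
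\end{enumerate}
Then Assumption~\ref{as} holds with $L=\max\{T,4\rho^{-3}\}$, for every observation scheme whose loop blocks have at most $L$ channels.
\end{lemma}

Conditions (ii) and (iii) bound the turnover and the contact rate of a single individual.
The infectious compartments may be an arbitrarily small fraction of the population.

\begin{proof}
Let $E_{ki}=1\{i=i_k\}/M_i+\beta_{ki}/h_k(M)$, with $E_{ki}=0$ if $i$ appears in no rate.
Then $\sum_iE_{ki}M_i\le2$.
By (i), $\partial\lambda_k/\partial Y_i\ge\rho N_kE_{ki}$, so (iii) gives $\sum_kN_kE_{ki}\le\rho^{-2}$.
If transition $l$ leads from $i$ to $i'$, put $\omega_{kl}=\rho^2(E_{ki}+E_{ki'})/2$.
These bounds and (ii) give Assumption~\ref{as}(ii).

In the tube, $|Y_i-\bar Y_i|\le M_i/(\rho L)\le\bar Y_i/4$.
Hence $\frac9{16}\rho N_k\le\lambda_k\le N_k$ there.
Each of the affine functions $\psi=Y_{i_k}$ and $\psi=h_k(Y)$ of $x$ satisfies $|\partial_l\psi|/\psi\le\frac83\rho^{-3}\omega_{kl}$.
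A derivative of order $r$ of $\log\psi$ is $\pm(r-1)!$ times a product of $r$ such ratios.
Moreover, the sum of the two ratios satisfies the same bound, since they account for the two terms of $E_{ki}$.
The derivative bounds follow because $2(8/3)^3\le4^3$.
\end{proof}

\begin{cor}\label{cor:epi}
Consider any number of groups, each following an SIR, SEIR, SIS or SIRS diagram, coupled through their infection rates.
Suppose that the conditions of Lemma~\ref{lem:epi} and \eqref{eq:K} hold.
Then, for all $\mathbf y$ outside a set of total probability at most $\eps^2$, the transition probability $\Pr\{Y(1)=\mathbf y\mid Y(0)\}$ can be estimated within a factor $e^{\pm\eps}$ with probability at least $1-\eps$.
The cost is polynomial in the total population, $1/\rho$ and $1/\eps$, with a degree independent of the number of groups.
\end{cor}

\begin{proof}
In an SIR or SEIR group, the change in $Y$ determines each event count.
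In an SIS or SIRS group, it determines exactly the differences between the counts.
For $T=1$, observing $Y(1)$ is therefore an observation scheme, and Theorem~\ref{thm:main} applies.

For $T>1$, the counts in question are totals of a type over all periods.
These are total blocks in the SIR and SEIR cases.
For loops, we merge the periods of each type into a single channel in Lemma~\ref{lem:prod}.
Its proof, and the use made of it later, only require channels to be disjoint unions of cells.
Finally, $N\le\sum_iM_i/\rho$, which is at most $\rho^{-2}$ times the total population.
\end{proof}

For aggregated or under-reported incidence data, Lemma~\ref{lem:epi} and Theorem~\ref{thm:main} apply to any diagram, including those with migration.
In neither case do we limit the number of reinfections.

\section{Statistical consequences}
\label{sec:stat}

Inference requires the likelihood at parameter values other than the one that generated the data.
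The next result shows that the estimate is accurate wherever the likelihood is not negligible.

\begin{cor}\label{cor:any}
Suppose that the model satisfies the conditions of Theorem~\ref{thm:main}, but that the data $o$ are drawn from an arbitrary probability mass function $\ell_0$.
With probability at least $1-3\eps$, either $|\log\hat\ell-\log\ell(o)|\le\eps$, or both $\hat\ell$ and $\ell(o)$ are at most $\eps\,\ell_0(o)$.
\end{cor}

\begin{proof}
For $o\notin\mc A$, use Theorem~\ref{thm:main}(ii).
By part (i), the expectation of $1\{o\in\mc A\}(\hat\ell+\ell(o))/\ell_0(o)$ is at most $2\sum_{o\in\mc A}\ell(o)\le2\eps^2$.
Now apply Markov's inequality.
\end{proof}

Suppose that the conditions hold at every point of a finite parameter grid $\Theta$ containing the true value.
By a union bound, with probability at least $1-3\eps|\Theta|$ the maximizer of $\hat\ell_\theta$ attains the exact maximum likelihood over $\Theta$ within a factor $e^{2\eps}$.

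For Bayesian inference we can use $\hat\ell_\theta$ in a pseudo-marginal Metropolis--Hastings sampler.
Its invariant law for $\theta$ is proportional to the prior times $\E\hat\ell_\theta$ \citep{andrieu}.

\begin{cor}
Suppose that the conditions of Theorem~\ref{thm:main} hold throughout the support of the prior.
Averaged over the prior predictive law of the data, the total variation distance between this invariant law and the exact posterior is at most $\eps^2$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}(i), the invariant law is the posterior further conditioned on $X\in\G_\theta$.
The distance is thus at most $\Pr\{X\notin\G_\theta\mid O\}$, where we count it as $1$ if the conditioning event is null.
This has mean at most $\eps^2$.
\end{proof}

\section{Limits of efficient evaluation}
\label{sec:hard}

We now show that two restrictions in Theorem~\ref{thm:main} are necessary for the class of birth processes it covers.
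A \emph{pseudorandom generator} is a family of maps $G:\{0,1\}^m\to\{0,1\}^{m'}$, with $m'$ polynomial in $m$ and $m'-m\to\infty$, such that polynomial-size circuits distinguish $G(x)$, for uniform $x$, from a uniform string with advantage only $o(1)$.
It is a standard cryptographic assumption that some such $G$ is computed by fan-in-two circuits of depth $O(\log m)$ \citep{aik}.
In this section $O(\cdot)$ has its usual meaning.

\begin{thm}\label{thm:hard}
Let $\eps=1/100$.
\begin{enumerate}
\item For some absolute $L$, it is NP-hard to approximate $\ell(o)$ within a factor $2$ for arbitrary data $o$, even for models satisfying Assumption~\ref{as} and \eqref{eq:K}.
\item Suppose that a pseudorandom generator of logarithmic depth exists.
Then there are $c>0$ and a sequence of models, satisfying Assumption~\ref{as} and $K\ge e^{cL}\log(N/\eps)$, on which no randomized algorithm running in time polynomial in $N$ approximates $\ell(O)$ within a factor $2$ with probability at least $0.9$.
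Here $O$ is drawn from the model.
\end{enumerate}
\end{thm}

\begin{proof}
In both constructions each type is active in one period, and its rate depends only on counts from earlier periods.
Its count is thus conditionally Poisson, and we specify the mean.
Let $M$ be a large integer.
Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,4/3]$ and $1$ on $[5/3,\infty)$, and call $\varphi_k=\varphi(X_k/M)$ the \emph{value} of type $k$.

(i) It is NP-hard to approximate the size $\mathrm{MC}$ of the maximum cut of a cubic graph $(V,E)$ within some fixed relative error \citep{alimonti}.
Take $T=2$ and $M=|V|$.
Each vertex is an unobserved type with mean $M$ in the first period.
Each edge $kl$ is an observed type in the second period, with mean
\[
M\big\{1+A\,[1-\varphi_k(1-\varphi_l)-\varphi_l(1-\varphi_k)]\big\},
\]
where $A$ is a constant.
Take all scales equal to $K=2(1+A)M$, and weights $1/(3K)$ for the dependence of an edge on each endpoint.
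Then Assumption~\ref{as} holds with $L$ depending only on $A$, and \eqref{eq:K} holds for large graphs.

Let all observed counts be zero.
The multilinear function $\sum_{kl\in E}[\varphi_k(1-\varphi_l)+\varphi_l(1-\varphi_k)]$ is at most $\mathrm{MC}$.
It equals $\mathrm{MC}$ for some choice of vertex counts in $\{M,2M\}$, and each of these counts has probability at least $e^{-M}$ for large $M$.
Hence
\[
-M|V|\le\log\ell(o)+M(1+A)|E|-AM\cdot\mathrm{MC}\le0.
\]
Since $\mathrm{MC}\ge3|V|/4$, a factor-$2$ approximation of $\ell(o)$ determines $\mathrm{MC}$ with relative error $O(1/A)$.
Take $A$ large.

(ii) We build a circuit out of event types.
A Boolean gate is a type with mean $M(1+\pi)$, where $\pi$ is the multilinear extension of the gate, evaluated at the values of its inputs.
If these values are Boolean, the gate takes the correct value except with probability $e^{-\Omega(M)}$.

Random inputs are made by amplifying Poisson noise.
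Fix a smooth odd $\psi$ with $\min\{3u,1\}\le\psi(u)\le1$ for $u\ge0$.
A \emph{coin} has two types in each of a run of periods.
Their means are $M(3\pm\psi(\Delta/M))/2$, where $\Delta$ is the difference of the previous two counts, and $\Delta=0$ initially.
The next difference $\Delta'$ has mean $M\psi(\Delta/M)$ and variance $3M$.

Let $\mc V(\Delta)=\min\{1,4\sqrt M/|\Delta|\}$.
If $4\sqrt M\le|\Delta|<M/3$, Chebyshev's inequality gives $\Pr\{|\Delta'|<2|\Delta|\}\le3M/\Delta^2$, and so $\E\mc V(\Delta')\le\frac34\mc V(\Delta)$.
If $|\Delta|<4\sqrt M$, the central limit theorem gives $\Pr\{|\Delta'|\ge8\sqrt M\}\ge p_0$ for an absolute $p_0>0$ and large $M$, and so $\E\mc V(\Delta')\le(1-p_0/2)\mc V(\Delta)$.
Also $\mc V\ge M^{-1/2}$ while $|\Delta|<M/3$.
Hence $|\Delta|$ reaches $M/3$ within $O(\log M)$ periods, except with probability $1/M$.
In later periods the two counts stay within $M/3$ of $2M$ and $M$, in some fixed order, except with probability $e^{-\Omega(M)}$ per period.
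By symmetry, the final value of the first type is within $O(1/M)$ of a fair bit in total variation.

Use coins to draw $x\in\{0,1\}^m$, $z\in\{0,1\}^{m'}$ and one further bit.
Let the circuit output $G(x)$ or $z$ according to that bit, and observe only the counts of the output gates.
By expanding the circuit into formulas and copying inputs along binary trees, we may assume polynomial size, depth $O(\log m)$, and fan-in and fan-out at most two.
Let $M$ be the square of its size, so that $T=O(\log M)$.
Take all scales equal to $K=2TM$, and $\omega_{kl}=1/(2K)$ when $l$ feeds $k$.
Then Assumption~\ref{as} holds with $L=O(\log K)$, and $N\le K^2$ for large $m$.
Thus $K\ge e^{cL}\log(N/\eps)$ for some $c>0$.

For a string $w\in\{0,1\}^{m'}$, consider independent Poisson counts with means $M(1+w_i)$.
Let $\ell_U$ be their law when $w$ is uniform, and $\ell_G$ their law when $w=G(x)$.
The law $\ell_U$ is an explicit product.
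By construction, $\ell$ is within $o(1)$ of $(\ell_U+\ell_G)/2$ in total variation.
The counts reveal $w$ with probability $1-o(1)$, and the range of $G$ has density $o(1)$, so $\ell_U$ and $\ell_G$ are asymptotically singular.
It follows that $\ell/\ell_U$ tends in probability to $1/2$ under $\ell_U$ and to $\infty$ under $\ell_G$.

An algorithm as in the statement would succeed with probability at least $0.8-o(1)$ under each of these laws.
Given $w$, we could then simulate the counts $o$ and test whether its estimate exceeds $2\ell_U(o)$.
This would distinguish $G(x)$ from a uniform string with advantage $0.6-o(1)$, a contradiction.
\end{proof}

\section{Discussion}

The number of compartments is not in itself an obstacle to likelihood-based inference.
What matters is how far the dynamics can amplify demographic noise.
Relative fluctuations start at order $K^{-1/2}$, and they grow by a factor of at most $e^{L}$.
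If they remain small in every compartment, the unobserved path has a single region of high probability, which data augmentation explores in polynomial time.
If they can reach order one, the process can generate random bits and compute with them, and its likelihood can be as hard as breaking a pseudorandom generator.
Apart from the factor $\log N$, Theorems~\ref{thm:main} and~\ref{thm:hard} place the boundary at $L$ of order $\log K$.

The result has limitations.
We have not optimized the constants, which are far too large for practical guarantees, and we report no numerical experiments.
Condition \eqref{eq:K} excludes groups with only a few cases, so it does not cover the sparse prefecture counts of an outbreak such as Ebola in Guinea.
The factor $\log N$ comes from controlling all cells at once, and we do not know whether it is necessary.
Our observation schemes do not include exact prevalence counts when migration creates overlapping cycles.
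We also do not bound the mixing time of a sampler over the parameters.
Finally, the hard instances use designed rate functions, and it remains open whether typical data are hard for mass-action SIR models with small counts.

\appendix
\section{Derivatives of the complete-data log likelihood}

\begin{lemma}\label{lem:deriv}
The estimates \eqref{eq:R} hold at every $\xi\in\mc D$.
\end{lemma}

\begin{proof}
Let $g_{pk}(t)$ and $g_{pkl}(t)$ denote $\partial_kg_p$ and $\partial_k\partial_lg_p$ at $(t,\bar x(t)+\xi[0,t))$.
They are $O(\omega_{pk})$ and $O(\omega_{pk}\omega_{pl})$.
Put $A(t)=\alpha[0,t)$, $A'(t)=\alpha'[0,t)$ and $\mathsf M=\xi-(e^\phi-1)\Lambda$.
A subscript $p$ on a measure denotes its part of type $p$.
Differentiating \eqref{eq:H} and $Q$ gives
\begin{align*}
H'[\alpha]&=\int\phi_k\,d\alpha+\sum_p\int g_{pk}A\,d\mathsf M_p,\\
Q'[\alpha]&=\alpha(q)\Big[(av)_q+\sum_ra(r,q)(v-av)_r\Lambda_r\Big],\\
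H''[\alpha,\alpha']&=\int g_{kl}A'\,d\alpha+\int g_{lk}A\,d\alpha'\\
&\qquad-\sum_p\int e^{\phi_p}g_{pk}g_{pl}AA'\,d\Lambda_p+\sum_p\int g_{pkl}AA'\,d\mathsf M_p,\\
Q''[\alpha,\alpha']&=\alpha(q)\alpha'(q')\Big[a(q,q')+a(q',q)-\sum_ra(r,q)a(r,q')\Lambda_r\Big],
\end{align*}
where $r$ runs over cells.

Let $r$ be a cell of type $p$.
Within its bin, time moves by at most $\eta$, and coordinate $j$ of $\bar x(t)+\xi[0,t)$ moves by at most $4\eta N_j$.
By Assumption~\ref{as}, the oscillations of $\phi_p$, $g_{pk}$ and $g_{pkl}$ on $r$ are therefore $O(\eta)$, $O(\eta\omega_{pk})$ and $O(\eta\omega_{pk}\omega_{pl})$.
Taylor's theorem at the left endpoint gives
\[
\phi_p(t_r)=(av)_r+O(\delta^2)=O(\delta),\qquad g_{pk}(t_r)=\partial_kg_p(t_r,\bar x(t_r))+O(\delta\omega_{pk}).
\]
Since $\eta\le\delta^3$, it follows that
\[
\|\mathsf M|_r\|=O(\Lambda_r),\qquad\mathsf M(r)=\Lambda_r\big[(v-av)_r+O(\delta^2)\big]=O(\delta\Lambda_r).
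\]
We evaluate each integral over a cell as the integrand at the left endpoint times the mass of the measure.
The error is at most the oscillation of the integrand times the norm of the measure.
Note that $A$ vanishes before the bin of $q$, is bounded by $\|\alpha\|$ within it, and equals $\alpha(q)$ after it.

\emph{First derivative.}
We have $\int\phi_k\,d\alpha=\alpha(q)[(av)_q+O(\delta^2)]+O(\eta\|\alpha\|)$.
Cells in the bin of $q$ contribute nothing to the sum in $Q'$, and contribute $O(\|\alpha\|\sum_p\omega_{pk}\eta N_p)=O(\eta\|\alpha\|)$ to the sum in $H'$.
A later cell $r$ of type $p$ contributes
\[
\alpha(q)\Lambda_r\big[a(r,q)(v-av)_r+O(\delta^2\omega_{pk})\big]
\]
to $H'$.
Summing with $\sum_pN_p\omega_{pk}\le1$ gives $R'[\alpha]=O(\delta^2|\alpha(q)|+\eta\|\alpha\|)=O(\delta^2|\alpha|_*)$.

\emph{Second derivative.}
Put $m=\alpha(q)\alpha'(q')$ and $V=\|\alpha\|\|\alpha'\|$.
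If $t_{q'}>t_q$, the first integral in $H''$ and $a(q,q')$ both vanish.
If $t_{q'}=t_q$, the integral is $O(\omega_{kl}V)$ and $a(q,q')=0$.
If $t_{q'}<t_q$, it equals $m\,a(q,q')+O(\omega_{kl}(\delta|m|+\eta V))$.
The second integral is symmetric.

In the two sums in $H''$, cells before the later of the bins of $q$ and $q'$ contribute nothing.
Cells within that bin contribute $O(\eta V\sum_pN_p\omega_{pk}\omega_{pl})$.
None of these cells contributes to the sum in $Q''$.
A subsequent cell $r$ of type $p$ contributes
\[
-m\Lambda_r\big[a(r,q)a(r,q')+O(\delta\omega_{pk}\omega_{pl})\big]
\]
to the first sum and $O(\delta|m|\Lambda_r\omega_{pk}\omega_{pl})$ to the second.
Altogether,
\[
R''[\alpha,\alpha']=O\big(\Gamma_{kl}\,[\,\delta|m|+(\eta+1\{t_q=t_{q'}\})V\,]\big).
\]
Both $|m|$ and $\delta^2V$ are at most $|\alpha|_*|\alpha'|_*$, and $\eta\le\delta^3$, so \eqref{eq:R} follows.
\end{proof}

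\end{document}
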